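\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage[round]{natbib}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}

\newcommand{\calN}{\mathcal{N}}
\newcommand{\bbE}{\mathbb{E}}
\newcommand{\bbP}{\mathbb{P}}
\newcommand{\bbR}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}

\title{Optimality of Strong Ridge Regularization for Multiclass\\
Linear Classification via Gaussian Conditioning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider linear classifiers trained by least squares with a regularizer
$\lambda f(w)$ on a $k$-class Gaussian Mixture Model with noise variance
$\sigma^2$, when a fraction $c$ of the $n$ training labels is wrong. A theorem of
Ghane, Akhtiamov and Hassibi states that, if $\sigma^2=o(n)$ or $c=0$, then
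$f(\cdot)=\|\cdot\|_2^2$ with $\lambda\to\infty$ is asymptotically the best
choice. We give a short, self-contained proof that uses one covariance
computation and the inequalities of Chebyshev and H\"older. No Gaussian
comparison theorem is needed, and the competing optimization problems are never
analyzed. The proof covers every linear classifier computed from the training
set, and when the error tends to zero it shows that ridge regression also has
the best error exponent.
\end{abstract}

\section{Introduction}

A model with more parameters than training samples can usually fit all of its
labels, including the wrong ones. Regularization is the standard remedy, and the
choice of regularizer also decides whether the trained weights are sparse or
easy to quantize. Before one can say what such structure costs in accuracy, one
needs a baseline. How small can the classification error be made? Which
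regularizer achieves this, and how strongly should it be applied?

\citet{ghane2024} answer these questions for least-squares classification of a
Gaussian Mixture Model (GMM) with corrupted labels. Their main result
(Theorem~4.1 there) is that ridge regression with $\lambda\to\infty$ is
asymptotically optimal. To reach it, they rotate the regression problem, apply
the Convex Gaussian Min-Max Theorem (CGMT), sandwich the result between two
simpler programs, show by strong convexity that the minimizers agree, and solve
the optimality conditions for ridge. A symmetry argument then compares this
solution with those of other regularizers.

In this paper we prove the theorem without these steps. In particular, we use
only two facts about a competing classifier: it is a function of the training
set, and it looks at a test point through $k$ directions. The part of the class
means that the training set leaves undetermined is independent of those
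directions, and so is almost invisible to the classifier. The determined part is
close to a regular simplex, for which the best possible error is explicit. Ridge
regression at $\lambda=\infty$ adds up the samples carrying each label, and the
law of large numbers shows that it attains this error. The formulas of
\citet{ghane2024} for $\ell_1$ and $\ell_\infty$ regularization are separate
results, which we do not revisit.

\section{Related works}

For two balanced classes with clean labels, \citet{dobriban2018} study
regularized discriminant analysis with random means, and \citet{lelarge2019}
find the asymptotic Bayes risk. \citet{mignacco2020} show that this risk is
attained by averaging the samples, and also by ridge-regularized classifiers as
$\lambda\to\infty$.

\citet{thrampoulidis2020} is the closest to our argument. They note that
infinitely regularized ridge regression performs like class averaging, compute
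the inner products of the averaged weights, and show in their Section~3.3 that
the resulting error matches the limit of the multiclass Bayes risk. Our
Appendix~\ref{app:ridge} extends their computation, and the idea of comparing
with a statistical benchmark comes from their paper and the binary works above.
In our notation, their optimality result has independent means, clean labels and
$\sigma^2$ proportional to $d$, and its lower bound is on the error averaged
over the means and the training set. We allow correlated means, corrupted labels
and other noise levels, and we bound the realized error. A projection onto the
span of the weights takes the place of the evaluation of the Bayes risk.

\citet{loureiro2021} and \citet{ghane2026} characterize multiclass classifiers
at finite $\lambda$, through approximate message passing and a matrix version of
the CGMT respectively. Such tools give the error of an individual regularizer,
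which is more than the optimality theorem requires.

The individual devices we use are standard: helping the learner with side
information in order to prove a converse, the independence of a Gaussian
estimation residual from the observations, and changing measure by H\"older's
inequality \citep[see, e.g.,][]{mironov2017}. No result of the papers in this
section is assumed in the proofs.

\section{Setup and preliminaries}

\subsection{The Gaussian mixture model with corrupted labels}
\label{sec:model}

Fix $k\ge2$ and $0\le c<\frac{k-1}{k}$. Sample $i\le n$ has a true class
$\tilde y_i\in[k]$, an observed label $y_i\in[k]$, and features
\[
x_i=\mu_{\tilde y_i}+\sigma z_i,\qquad z_i\ \text{iid}\ \calN(0,I_d).
\]
The means $(\mu_\ell)$, the noise $(z_i)$ and the labels $(\tilde y_i,y_i)$ are
mutually independent, and $\sigma>0$ may depend on $n$. About the labels we
assume only that, almost surely,
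\begin{equation}\label{eq:labels}
b_{\ell m}:=\frac kn\,\#\{i:\ y_i=\ell,\ \tilde y_i=m\}\ \longrightarrow\
\frac{c}{k-1}+\theta\,\one_{\ell=m},
\qquad \theta:=1-\frac{kc}{k-1}>0 .
\end{equation}
This holds when the classes are iid uniform and each label is independently
replaced, with probability $c$, by a uniformly chosen wrong one. It also holds
when these proportions are imposed exactly. Our range of $c$ contains that of
\citet{ghane2024}, who take $c<\frac1{k-1}$ and, in their Appendix~B,
$c<\frac12$.

Let $X\in\bbR^{n\times d}$ have rows $x_i^T$ and let $Y\in\bbR^{n\times k}$ have
the one-hot rows $e_{y_i}^T$. Regularized regression selects
$W=[w_1\ \cdots\ w_k]\in\bbR^{d\times k}$ by solving
\begin{equation}\label{eq:est}
\min_W\ \|XW-Y\|_F^2+\lambda\sum_{\ell=1}^k f(w_\ell).
\end{equation}

\subsection{Classification error}

The matrix $W$ assigns $x$ to the class $\hat y(x)=\arg\max_\ell w_\ell^Tx$,
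with ties going to the smallest index. For any centers
$\nu=(\nu_1,\dots,\nu_k)$ put
\[
P_e(W;\nu)=\frac1k\sum_{\ell=1}^k\bbP_z\big(\hat y(\nu_\ell+\sigma z)\ne\ell\big),
\]
where $\bbP_z$ integrates over a fresh $z\sim\calN(0,I_d)$ only. The
classification error is $P_e(W):=P_e(W;\mu)$. It is random, because the means
and the training set are. We write $o_P$ and $O_P$ for orders in probability as
$n\to\infty$.

All errors will be expressed through the decreasing function
\[
Q_k(t)=\bbP\Big(\max_{j<k}\frac{G_j-G_k}{\sqrt2}>t\Big),\qquad
G_1,\dots,G_k\ \text{iid}\ \calN(0,1),
\]
which satisfies $0<Q_k(t)\le Q_k(0)=1-\frac1k$ for $t\ge0$. The next lemma is a
continuity property of this function.

\begin{lemma}\label{lem:Q}
Let $\tau=\tau(n)\ge0$ be deterministic. Suppose that random unit vectors
$u_1,\dots,u_{k-1}$ and random scalars $t_1,\dots,t_{k-1}$ satisfy
$u_i^Tu_j=\frac12+o_P(1)$ for $i\ne j$ and $t_j=\tau+o_P(1+\tau)$. Then
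\[
\bbP_z\big(u_j^Tz>t_j\ \text{for some } j\big)=Q_k(\tau)^{1+o_P(1)} .
\]
\end{lemma}

\subsection{Overview of approach}

We apply Lemma~\ref{lem:Q} to two classifiers. The first is the limit of ridge
regression, which gives Theorem~\ref{thm:ridge}. For the second, we write
$\mu_\ell=\nu_\ell+\xi_\ell$ with $\xi_\ell$ independent of the training set,
and take the nearest-center rule for $\nu$. No $W$ can beat this rule on the
centers $\nu$. Moreover, $W$ sees only a $k$-dimensional projection of
$\xi_\ell$, whose length is $O_P(\sigma/\sqrt n)$ and is therefore negligible
next to the test noise. This gives Theorem~\ref{thm:lower}. The two answers
agree when $\sigma^2=o(n)$ or $c=0$, which is Theorem~\ref{thm:main}.

\section{Main Results}

\subsection{Assumptions and notation}

We keep the assumptions of \citet{ghane2024}.
\begin{enumerate}[label=(A\arabic*)]
\item The training set follows the model of Section~\ref{sec:model}.
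\item The $d$ vectors $((\mu_1)_i,\dots,(\mu_k)_i)$, $i\le d$, are iid centered
Gaussian, with unit variances and a fixed pairwise correlation $r$. Every
possible value $-\frac1{k-1}\le r\le1$ is allowed.
\item $n$ and $d$ tend to infinity with $d/n$ constant.
\item $f:\bbR^d\to\bbR_+$ is convex, and $f(w)\ge q(d)\|w\|_2$ for some $q(d)>0$.
\end{enumerate}
An \emph{estimator} is any measurable function $W=W_n(X,Y)\in\bbR^{d\times k}$.
This includes a minimizer of \eqref{eq:est} for any $f$ satisfying (A4) and any
$\lambda>0$, where $f$ and $\lambda$ may depend on $n$, on the parameters
$k,c,r,\sigma$ and on the training set. Regularizers built from the unknown
means are discussed in Appendix~\ref{app:oracle}.

Let $W_\lambda$ solve \eqref{eq:est} with $f(\cdot)=\|\cdot\|_2^2$. (Adding $1$
to this $f$ makes it satisfy (A4) and leaves $W_\lambda$ unchanged.) Denote
\[
P_{e,\infty}=\lim_{\lambda\to\infty}P_e(W_\lambda),\qquad
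\rho=1-r,\qquad v=\frac{k\sigma^2}{n},\qquad
\tau_\theta=\frac{\rho}{\sigma}\sqrt{\frac{d}{2(\rho+v/\theta^2)}},
\]
and let $\tau_1$ be the last expression with $1$ in place of $\theta$.

\subsection{The best regularizer and $\lambda$}

\begin{theorem}\label{thm:main}
Let (A1)--(A3) hold, with $\sigma^2=o(n)$ or $c=0$. Let $W$ be any estimator,
for instance a solution of \eqref{eq:est} with $f$ satisfying (A4) and arbitrary
$\lambda>0$. Then for every $\epsilon>0$, with probability tending to $1$,
\[
P_e(W)\ \ge\ P_{e,\infty}^{\,1+\epsilon}\ \ge\ P_{e,\infty}-\epsilon .
\]
\end{theorem}

In words, no regularizer and no tuning of $\lambda$ improves asymptotically on
strongly regularized ridge regression. The first inequality matters when
$\sigma^2=o(n)$ and $r<1$. There $P_{e,\infty}$ tends to zero, so the additive
comparison says little, whereas the first inequality shows that the exponential
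rate of decay is optimal too.

\subsection{The error of ridge regression and a bound for all estimators}

Theorem~\ref{thm:main} follows from two results that hold for every $\sigma$ and
$c$ in our model. We begin with the performance of ridge regression.

\begin{theorem}[Ridge Regression]\label{thm:ridge}
Under (A1)--(A3), the limit $P_{e,\infty}$ exists almost surely for all large
$n$, and
\[
P_{e,\infty}=Q_k(\tau_\theta)^{1+o_P(1)} .
\]
\end{theorem}

This is a closed form for the limit studied in Theorem~4.3 of \citet{ghane2024}.
It shows that, for this classifier, $n$ corrupted samples are worth $\theta^2n$
clean ones. The second result handles all competitors at once.

\begin{theorem}[Lower Bound]\label{thm:lower}
Under (A1)--(A3), every estimator $W$ satisfies
\[
P_e(W)\ge Q_k(\tau_1)^{1+o_P(1)} .
\]
This remains true if $W$ may also use the true classes $\tilde y_i$.
\end{theorem}

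\section{Conclusion}

We have proved the optimality of strong ridge regularization by comparing its
error with a bound that holds for every trained linear classifier. Convexity,
the growth condition in (A4) and the square loss play no role in that bound. The
hypothesis that $\sigma^2=o(n)$ or $c=0$ is used once, to obtain
$\tau_\theta/\tau_1\to1$. When $c>0$ and $\sigma^2$ is proportional to $n$, the
two quantities differ, and identifying the best regularizer would require a
bound that accounts for the corruption.

\begin{thebibliography}{9}

\bibitem[Dobriban and Wager(2018)]{dobriban2018}
Dobriban, E. and Wager, S. (2018).
High-dimensional asymptotics of prediction: Ridge regression and classification.
\emph{The Annals of Statistics}, 46(1):247--279.

\bibitem[Ghane et~al.(2024)]{ghane2024}
Ghane, R., Akhtiamov, D., and Hassibi, B. (2024).
One-bit quantization and sparsification for multiclass linear classification via
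regularized regression. arXiv:2402.10474. Numbering refers to the version of
February 2024.

\bibitem[Ghane et~al.(2026)]{ghane2026}
Ghane, R., Malik, V., and Hassibi, B. (2026).
A convex Gaussian min-max theorem for matrix variables. arXiv:2612.44434.

\bibitem[Lelarge and Miolane(2019)]{lelarge2019}
Lelarge, M. and Miolane, L. (2019).
Asymptotic Bayes risk for Gaussian mixture in a semi-supervised setting.
arXiv:1907.03792.

\bibitem[Loureiro et~al.(2021)]{loureiro2021}
Loureiro, B., Sicuro, G., Gerbelot, C., Pacco, A., Krzakala, F., and
Zdeborov\'a, L. (2021).
Learning Gaussian mixtures with generalised linear models: Precise asymptotics
in high-dimensions. arXiv:2106.03791.

\bibitem[Mignacco et~al.(2020)]{mignacco2020}
Mignacco, F., Krzakala, F., Lu, Y.~M., and Zdeborov\'a, L. (2020).
The role of regularization in classification of high-dimensional noisy Gaussian
mixture. arXiv:2002.11544.

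\bibitem[Mironov(2017)]{mironov2017}
Mironov, I. (2017).
R\'enyi differential privacy.
In \emph{IEEE Computer Security Foundations Symposium}.

\bibitem[Thrampoulidis et~al.(2020)]{thrampoulidis2020}
Thrampoulidis, C., Oymak, S., and Soltanolkotabi, M. (2020).
Theoretical insights into multiclass classification: A high-dimensional
asymptotic view. arXiv:2011.07729.

\end{thebibliography}

\newpage
\appendix

\noindent
Two reductions apply to all the proofs. If $r=1$, the means coincide, every
classifier has error $1-\frac1k=Q_k(0)$, and the theorems are immediate. We
therefore assume $\rho>0$. We also condition on the true and observed labels and
treat them as deterministic sequences satisfying \eqref{eq:labels}. Convergence
in probability then holds unconditionally by bounded convergence.

\section{Proof of Lemma \ref{lem:Q}}

Call the left-hand side $\Psi$. We must show that $\log\Psi/\log Q_k(\tau)\to1$
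in probability. Passing to subsequences, we may assume that the hypotheses hold
with almost sure convergence and that $\tau\to\bar\tau\in[0,\infty]$.

If $\bar\tau<\infty$, the mean and covariance of the Gaussian vector
$(u_j^Tz-t_j)_{j<k}$ converge to those of
$\big((G_j-G_k)/\sqrt2-\bar\tau\big)_{j<k}$, which has a density. Hence $\Psi$
and $Q_k(\tau)$ both tend to $Q_k(\bar\tau)\in(0,1)$.

If $\bar\tau=\infty$, let $Q$ be the standard normal tail. The union bound gives
$Q(\min_jt_j)\le\Psi\le kQ(\min_jt_j)$ and $Q(\tau)\le Q_k(\tau)\le kQ(\tau)$.
Since $\log Q(t)\sim-t^2/2$ and $\min_jt_j\sim\tau$, both logarithms are
asymptotic to $-\tau^2/2$. \qed

\section{Proof of Theorem \ref{thm:ridge}}
\label{app:ridge}

We have $W_\lambda=(X^TX+\lambda I)^{-1}X^TY$, so
$\frac{k\lambda}{n}W_\lambda\to H:=\frac knX^TY$ as $\lambda\to\infty$. The
columns of $H$ are
\[
h_\ell=\frac kn\sum_{i:\,y_i=\ell}x_i
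=\sum_{m=1}^k b_{\ell m}\mu_m+\sqrt{vb_\ell}\;g_\ell,
\qquad b_\ell:=\sum_m b_{\ell m}\to1,
\]
where $g_1,\dots,g_k$ are iid $\calN(0,I_d)$ and independent of the means. For
large $n$ these columns are almost surely distinct, so ties between their scores
have probability zero. As $P_e$ is invariant under positive scaling, bounded
convergence gives $P_{e,\infty}=P_e(H)$.

Chebyshev's inequality for sums of $d$ iid terms gives
\begin{equation}\label{eq:lln}
\mu_\ell^T\mu_m=d\big(r+\rho\one_{\ell=m}+o_P(1)\big),\qquad
g_\ell^Tg_m=d\big(\one_{\ell=m}+o_P(1)\big),\qquad
\mu_\ell^Tg_m=O_P(\sqrt d).
\end{equation}
By \eqref{eq:labels}, $b_{\ell m}-b_{jm}\to\theta(\one_{m=\ell}-\one_{m=j})$.
Expanding the products, we obtain for $i,j\ne\ell$
\begin{align}
(h_\ell-h_i)^T(h_\ell-h_j)&=d(\theta^2\rho+v)\big(1+\one_{i=j}+o_P(1)\big),
\label{eq:gram}\\
\mu_\ell^T(h_\ell-h_j)&=d\theta\rho\big(1+o_P(1)\big)+O_P(\sqrt{vd}).
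\label{eq:signal}
\end{align}
No bound on $v$ is needed here: the remainder in \eqref{eq:gram} is
$o_P(d(1+v))$, and $\theta^2\rho$ is a positive constant.

Up to a null set, $H$ misclassifies $\mu_\ell+\sigma z$ exactly when
$u_j^Tz>t_j$ for some $j\ne\ell$, where
\[
u_j=\frac{h_j-h_\ell}{\|h_j-h_\ell\|},\qquad
t_j=\frac{\mu_\ell^T(h_\ell-h_j)}{\sigma\|h_\ell-h_j\|}.
\]
By \eqref{eq:gram} and \eqref{eq:signal}, $u_i^Tu_j=\frac12+o_P(1)$ for $i\ne j$,
and $t_j=\tau_\theta(1+o_P(1))+O_P(\sqrt v/\sigma)$ with
$\sqrt v/\sigma=\sqrt{k/n}\to0$. Lemma~\ref{lem:Q} shows that the error on each
class is $Q_k(\tau_\theta)^{1+o_P(1)}$, and hence so is their average. \qed

\section{Proof of Theorem \ref{thm:lower}}

\subsection{Splitting the means}

Let $N$ be the size of the largest true class. Add fresh samples from the model
until every true class has exactly $N$ points; $W$ is still a function of this
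enlarged sample. Put $s=\sigma^2/N$. By \eqref{eq:labels}, $N\sim n/k$ and
$s\sim v$. The averages over the true classes are
$\bar x_\ell=\mu_\ell+\sqrt s\,g'_\ell$, with $g'_\ell$ iid $\calN(0,I_d)$ and
independent of the means. Define
\[
a=\frac{\rho}{\rho+s},\qquad
\nu_\ell=\mu_1+a(\bar x_\ell-\bar x_1),\qquad
\xi_\ell=\mu_\ell-\nu_\ell=(\mu_\ell-\mu_1)-a(\bar x_\ell-\bar x_1).
\]
The means and samples are jointly Gaussian, and their $d$ coordinates are iid.
In any one coordinate, a sample $x$ of true class $m$ satisfies
\[
\operatorname{Cov}(\mu_\ell-\mu_1,\,x)=\rho\,(\one_{m=\ell}-\one_{m=1}),\qquad
\operatorname{Cov}(\bar x_\ell-\bar x_1,\,x)=(\rho+s)(\one_{m=\ell}-\one_{m=1}).
\]
Thus $\xi_\ell$ is uncorrelated with every sample. It is therefore independent
of the whole enlarged sample, and so of $W$. We have $\xi_1=0$, and for
$\ell\ne1$ the coordinates of $\xi_\ell$ are iid and centered with variance
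\[
2\rho(1-a)^2+2sa^2=\frac{2\rho s}{\rho+s}\le\frac{2\sigma^2}{N}.
\]
Let $\Pi$ be the orthogonal projection onto the span of the columns of $W$. It
has rank at most $k$ and is independent of $\xi_\ell$, so
$\bbE\|\Pi\xi_\ell\|^2\le2k\sigma^2/N$. Consequently
\begin{equation}\label{eq:small}
\Delta:=\max_\ell\frac{\|\Pi\xi_\ell\|}{\sigma}=O_P(n^{-1/2}).
\end{equation}

\subsection{The error for the centers $\nu$}

For $k$ equally likely classes $\calN(\nu_\ell,\sigma^2I)$, the error is
minimized by choosing the largest density, that is, the nearest center. This
rule misclassifies $\nu_\ell+\sigma z$ when, for some $j\ne\ell$,
\[
\frac{(\nu_j-\nu_\ell)^Tz}{\|\nu_j-\nu_\ell\|}>\frac{\|\nu_j-\nu_\ell\|}{2\sigma}.
\]
Now $\nu_j-\nu_\ell=a(\bar x_j-\bar x_\ell)$, and by \eqref{eq:lln} the vectors
$\bar x_\ell$ satisfy \eqref{eq:gram} with $\rho+s$ in place of
$\theta^2\rho+v$. Hence the unit vectors on the left have pairwise inner
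products $\frac12+o_P(1)$, and the thresholds on the right equal
\[
\frac{a\sqrt{2d(\rho+s)}}{2\sigma}\big(1+o_P(1)\big)=\tau_1\big(1+o_P(1)\big).
\]
Lemma~\ref{lem:Q} gives
\begin{equation}\label{eq:centers}
P_e(W;\nu)\ge Q_k(\tau_1)^{1+o_P(1)}.
\end{equation}

\subsection{Returning to the true means}

Let $\mu'_\ell=\mu_\ell-\Pi\xi_\ell$. Since $W^T\Pi=W^T$, we have
$W^T\mu'_\ell=W^T\nu_\ell$, and so $P_e(W;\mu')=P_e(W;\nu)$. Hold $W$, $\mu$ and
$\mu'$ fixed, and consider a test pair $(\ell,\mu_\ell+\sigma z)$ with $\ell$
uniform. The likelihood ratio of the model with means $\mu'$ to the model with
means $\mu$ is
\[
L=\exp\big(\delta_\ell^Tz-\|\delta_\ell\|^2/2\big),\qquad
\delta_\ell=-\Pi\xi_\ell/\sigma,
\]
and $\bbE_{\ell,z}L^p\le e^{p(p-1)\Delta^2/2}$ for $p>1$. By H\"older's
inequality,
\[
P_e(W;\nu)=\bbE_{\ell,z}\big[L\,\one_{\hat y(\mu_\ell+\sigma z)\ne\ell}\big]
\le e^{(p-1)\Delta^2/2}\,P_e(W)^{1-1/p}.
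\]
Take $p=\sqrt n$, so that $p\Delta^2=o_P(1)$ by \eqref{eq:small}. Together with
\eqref{eq:centers}, this yields
\[
\log P_e(W)\ge\big(1+o_P(1)\big)\log Q_k(\tau_1)-o_P(1).
\]
The last term can be absorbed into the first, because
$\log Q_k(\tau_1)\le\log(1-\frac1k)<0$. The labels were fixed throughout, so $W$
was free to depend on the true classes. \qed

\section{Proof of Theorem \ref{thm:main}}

If $c=0$ then $\theta=1$, and if $\sigma^2=o(n)$ then $v\to0$. In both cases
\[
\frac{\tau_\theta^2}{\tau_1^2}=\frac{\rho+v}{\rho+v/\theta^2}\longrightarrow1.
\]
Lemma~\ref{lem:Q} with $u_j=(e_j-e_k)/\sqrt2$, $t_j=\tau_1$ and
$\tau=\tau_\theta$ gives $Q_k(\tau_1)=Q_k(\tau_\theta)^{1+o(1)}$.
Theorems~\ref{thm:ridge} and~\ref{thm:lower} now give
$P_e(W)\ge P_{e,\infty}^{\,1+o_P(1)}$, which implies the first inequality. The
second holds because $x-x^{1+\epsilon}\le\epsilon x\log(1/x)\le\epsilon$ for
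$0<x\le1$. \qed

\section{Regularizers that depend on the means}
\label{app:oracle}

This appendix concerns the scope of Theorem~\ref{thm:main} and is not used in
its proof. Put $\tau_*=\sqrt{\rho d/2}\,/\sigma$. By \eqref{eq:lln} and
Lemma~\ref{lem:Q}, the nearest-center rule for the true means has error
$Q_k(\tau_*)^{1+o_P(1)}$, and no classifier does better. If $\sigma^2=o(n)$,
then $\tau_*\sim\tau_\theta$. In that case Theorem~\ref{thm:main} holds
simultaneously for all matrices $W$, even those chosen with knowledge of the
means.

For $c=0$ and $\sigma^2=n$ this extension is false, so $f$ cannot be allowed to
depend on the means. Let $P$ be the orthogonal projection onto their span and
take $f(w)=1+\|w\|^2+K\|(I-P)w\|^2$, which satisfies (A4). As $\lambda\to\infty$
and then $K\to\infty$, the solution of \eqref{eq:est} multiplied by $k\lambda/n$
tends to $PH$. Since $v=k$ and $\|Pg_\ell\|=O_P(1)$, the columns of $PH$ satisfy
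\eqref{eq:gram} and \eqref{eq:signal} with $0$ in place of $v$. Its error
therefore tends to the constant $Q_k(\tau_*)$, which is strictly smaller than
the limit $Q_k(\tau_1)$ of $P_{e,\infty}$.

\end{document}
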